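# WORST-CASE LOWER BOUNDS FOR TAIL-GREEDY BOTTOM-UP CHANGE-POINT DETECTION

Claude

*Autonomous unpublished manuscript*

The Tail-Greedy Unbalanced Haar (TGUH) method segments $T$ observations by merging a proportion $\rho$ of the current regions in each pass. Its known squared-error bound for $N$ change-points, $N\log^2(T)/T$, exceeds the minimax rate by at least a logarithmic factor. For fixed $\rho\le1/8$ and $N\le T^{1-\gamma}$, we show that this bound is attained with probability tending to one, even if a constant threshold is chosen with hindsight. The errors in the example are independent and standard normal, except that a vanishing proportion have much *smaller* variance. We also prove that the worst-case error over sub-Gaussian noise vectors has exact order $N\log^2(T)/(\rho T)$, uniformly over $\rho\le1/8$ with $N/\rho\le T^{1-\gamma}$. With one merge per pass, the method can be inconsistent for a single jump of fixed size in bounded, finitely dependent noise. For iid Gaussian errors, our lower bounds hold only on events of positive probability.

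*Keywords and phrases:* tail-greediness, agglomerative segmentation, lower bounds, heteroscedasticity, Unbalanced Haar wavelets.

## 1. Introduction

Bottom-up segmentation is used when changes may be frequent, for example in copy number data (Shin, Wu and Hao, 2020; Ummi et al., 2026), climate records (Maeng and Fryzlewicz, 2024) and sensor measurements (Park et al., 2026). We study its limits in the model

$$X_t=f_t+\varepsilon_t,\qquad t=1,\dots,T, \tag{1}$$

in which $f$ is piecewise constant with $N$ change-points. The loss is $\|\tilde f-f\|_T^2=T^{-1}\sum_t(\tilde f_t-f_t)^2$. We call the noise *sub-Gaussian* if $E\exp\langle a,\varepsilon\rangle\le\exp(|a|^2/2)$ for all $a\in\mathbb R^T$. This includes independent centred Gaussian errors with variances at most one.

Methods based on penalisation or on scanning are well understood. For iid Gaussian errors and $N\ge2$, the minimax risk has order $N\log(eT/N)/T$ (Gao, Han and Zhang, 2020). For independent sub-Gaussian errors, jumps of size $\kappa$ at spacing $\Delta$ can be detected once $\kappa^2\Delta\ge C\log T$ (Wang, Yu and Rinaldo, 2020; Verzelen et al., 2023). Cho and Kirch (2021) survey this theory.

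The guarantees for bottom-up methods are weaker. Fryzlewicz (2018) introduced TGUH and analysed it on the event

$$\mathcal A_{\delta,T}=\Big\{\Big|\sum_{t\in I}\varepsilon_t\Big|\le\{2(1+\delta)|I|\log T\}^{1/2}\text{ for all intervals }I\Big\}.$$

On this event, his Theorem 3.1 bounds the loss by $O(N\log^2(T)/(\rho T))$. His Theorem 3.3 locates finitely many well-separated jumps of fixed size to within $O(\log^2T)$. One logarithm comes from the threshold and the other from the number of passes. He also remarks, without a counterexample, that consistency cannot be guaranteed for the one-merge-per-pass algorithm of Fryzlewicz (2007).

The number of passes enters the analysis of Maeng and Fryzlewicz (2024) in the same way, and also Theorem 1 of Maeng, Wang and Fryzlewicz (2026). The latter authors state a single-logarithm rate after post-processing, for a modified algorithm that we do not study. We know of no earlier lower bound for TGUH beyond the minimax one.

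The upper bound charges each change-point a full squared threshold in every pass, which looks wasteful. We show that an error of this order really can be incurred in a positive proportion of the passes. For $\rho\le1/8$, a range containing the recommended value $0.01$, we obtain three conclusions.

1. For fixed $\rho$ and $N\le T^{1-\gamma}$, reducing the variance of a vanishing proportion of standard normal errors can make TGUH, at its usual thresholds, miss *all* change-points of a signal with $\kappa^2\Delta\asymp\log^2T$. No constant threshold improves the order of the loss.
2. Over sub-Gaussian noise, the factor $1/\rho$ is also necessary, provided that $N/\rho\le T^{1-\gamma}$.
3. The one-merge algorithm is inconsistent for a certain bounded, finitely dependent noise, under which TGUH with fixed $\rho$ is consistent.

Testing an algorithm against changes that should only help it is an idea from semirandom graph models (Feige and Kilian, 2001).

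Section 2 recalls the algorithm and describes two constructions. Section 3 states the results, and Section 4 discusses their scope. All proofs are in Appendix A.

## 2. Methodology

Throughout, $L=\log T$, $1/T\le\rho\le1/8$, and $\delta>0$ is fixed.

### 2.1. The transform and the estimator

For an interval $I$, let $\bar x_I$ be the mean of $x$ on $I$, and let $s_I(x)=|I|^{1/2}\bar x_I$. A *pair* consists of two adjacent intervals $I,J$. Put

$$d_{I,J}(x)=\Big(\frac{|I||J|}{|I|+|J|}\Big)^{1/2}(\bar x_I-\bar x_J).$$

This is the inner product of $x$ with a unit vector, and $d_{I,J}^2\le s_I^2+s_J^2$. The *contrast* of the pair is $|d_{I,J}(X)|$.

TGUH starts from singleton regions. In pass $j$ there are $\alpha_j$ regions, and the pairs of neighbouring regions are scanned in order of increasing contrast, with ties broken arbitrarily. A pair is *accepted* unless it shares a region with a pair already accepted. The scan stops after $k_j=\lceil\rho\alpha_j\rceil$ acceptances, and the accepted pairs are merged. The value $\rho=1/T$ gives one merge per pass.

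An accepted pair *touches* itself and its at most two neighbouring pairs. Since $(\alpha_j-1)/3\ge\rho\alpha_j$, the quota $k_j$ is always reached. The *level* $u_j$ is the largest accepted contrast. We repeatedly use the following property.

**(P)** Every pair with contrast below $u_j$ is touched by an accepted pair of no larger contrast. At most $3k_j$ pairs are touched in total.

A *node* is an interval that is a region at some stage. Given a threshold $\lambda$, a node is *quiet* if every merge inside it, including its own, has contrast at most $\lambda$. The connected thresholding estimator $\tilde f$ equals $\bar X_I$ on each maximal quiet node $I$. The post-processing in Fryzlewicz (2018) only deletes change-points of $\tilde f$.

A threshold, possibly depending on $|I|$ and $|J|$, is *standard* if

$$\{2(1+\delta)L\}^{1/2}\le\lambda\le\lambda_1:=2\{(1+\delta)L\}^{1/2}.$$

This covers the default threshold of Fryzlewicz (2018) and his two theoretical thresholds, $\lambda_1$ and

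$$\lambda_2=\{2(1+\delta)L\}^{1/2}\,\frac{|I|^{1/2}+|J|^{1/2}}{(|I|+|J|)^{1/2}}.$$

By *all thresholds* we mean all standard thresholds and all constants $\lambda\ge0$, simultaneously.

### 2.2. Timers and the Gaussian example

Give the points of an interval distinct weights $\sigma_t>0$. The *weight* of a pair is its largest $\sigma_t$. A *free run* is the merging process on this interval alone, with no quota, in which pairs are scanned by increasing weight and ties are broken arbitrarily.

A *ramp* is an interval with increasing weights. Its pairs are scanned from left to right, so a ramp of length at most $2^k$ becomes one region within $k$ passes. A *$k$-timer* is an interval on which every free run lasts exactly $k$ passes and involves both end regions in a merge in each pass. One point is a 0-timer, and two points form a 1-timer.

Call one interval *lighter* than another if all its weights are smaller than all weights of the other. Concatenated intervals obey the following rule.

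**(J)** Suppose that no region straddles a junction between pieces. Suppose also that at each junction one piece is lighter and, run alone, would merge its end region in the current pass. Then no pair across a junction is accepted in that pass.

Indeed, the pieces behave as if alone until a junction pair is accepted. Each junction pair is scanned after all pairs of its lighter piece, and by then one of its regions is taken.

For $k\ge2$, concatenate a $(k-1)$-timer $A$, a ramp $R$ with $1\le|R|\le2^{k-2}$, and a $(k-2)$-timer $B$, in this order. Make $A$ lighter than $B$, and $B$ lighter than $R$. By (J), the pieces run separately for $k-2$ passes. Pass $k-1$ completes $A$ and merges $R$ with $B$, and pass $k$ joins the results. We have built a $k$-timer.

Thus $k$-timers exist for every length in $[n_k,2^{k-2}]$, where $n_0=1$, $n_1=2$ and

$$n_k=n_{k-1}+n_{k-2}+1\le2(1.62)^k.$$

This is the familiar recursion for Fibonacci trees.

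*Example.* Weights ranked $(1,2,4,3,7,5,6)$ form a 3-timer. Pass 1 produces $(1,2),(4,3),(7),(5,6)$. Pass 2 produces $(1,2,4,3),(7,5,6)$, and pass 3 joins them.

Now fix $\rho$ and $\gamma\in(0,1)$, and let $1\le N\le T^{1-\gamma}$. Let $g$ be the least integer with $(1-\rho)^g<1/18$, and set

$$\tau=\lfloor(\gamma/4)\log_2T\rfloor,\qquad Q=(1-\rho)^{-\tau/1.4},\qquad v=(2\log Q)^{1/2},$$

$$M=\lfloor0.03\tau/g\rfloor,\qquad \tau_i=\tau+ig,\qquad \Delta=\lceil1.8^\tau\rceil,$$

$$b=\min\big\{v/3,\ (\sqrt{1+\delta}-1)\sqrt{2L}/4\big\},\qquad \kappa=b(M/\Delta)^{1/2}.$$

Then $M\asymp v^2\asymp b^2\asymp L$, so $\kappa^2\Delta=Mb^2\asymp L^2$.

A *window* consists of consecutive blocks $B_{-1},B_0,\dots,B_M$. The two outer blocks have length $\Delta$. For $0\le i<M$, the union $D_i=B_0\cup\dots\cup B_i$ has length

$$x_i=\lfloor M\Delta/(M-i)\rfloor.$$

We call $D_{M-1}$ the *core*. Choose the weights so that:

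- $B_0$ is a ramp;
- $B_i$ is a $\tau_i$-timer lighter than $B_{i-1}$, for $1\le i\le M$;
- $B_{-1}$ is a $\tau_M$-timer lighter than all other blocks.

These timers exist for large $T$, because all block lengths lie in $[1.7^\tau,1.9^\tau]$, while $\tau\le\tau_i\le1.03\tau$ and $1.62^{1.03}<1.7$. Take the weights within a window to be distinct positive integer powers of $T^{-7}$.

Let $n=\lceil N/2\rceil$. Place a window at the start of each cell $(\lfloor(i-1)T/n\rfloor,\lfloor iT/n\rfloor]$, $1\le i\le n$. If $N$ is odd, omit $B_{-1}$ from the first window, so that its $B_0$ starts at $t=1$. Outside the union $W$ of the windows, set $\sigma_t=1$.

The errors are independent $N(0,\sigma_t^2)$. The signal equals $\kappa$ on each copy of $B_0$ and zero elsewhere, so it has exactly $N$ change-points. Since $Q\le1.11^\tau$, for large $T$ we have

$$Q^2\le T^{\gamma/4},\qquad |W|\le NT^{\gamma/4}\le TQ^{-2},\qquad\kappa\le Q^{-1}. \tag{2}$$

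The timers present the blocks to the region containing $B_0$ one at a time. The lengths $x_i$ divide the energy $\kappa^2\Delta$ into $M$ nearly equal parts, each below the squared threshold.

### 2.3. Combs

Let $m_0$ be a sufficiently large absolute constant. Take positive integers $m\ge m_0$, $M$ and $n$ satisfying

$$\log m\le M\le m^4/\rho,\qquad nMm^5e^{36\rho M}\le T. \tag{3}$$

In this construction, put $w=m^3$, $\ell=m^4$, $\Delta=M\ell$ and $\kappa=\ell^{-1/2}/10$.

A *tooth of height $a$* is a block of length $\ell$ with $m$ *sites*, at positions $\lfloor w/2\rfloor+iw$ for $0\le i<m$. The noise equals $a$ at one site, the *spike*. It equals $-a/(m-1)$ at the other sites, and zero elsewhere.

Starting at $t=1$, repeat the following sequence $n$ times:

- a noiseless *plateau* of length $P=\lceil m^{1/2}\rceil\Delta$;
- $M$ *comb* teeth of height 1;
- a *wall* tooth of height 2.

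Then append $r_0=\lfloor T/(4\ell)\rfloor$ *reservoir* teeth of height $1-\kappa/4$, and one more wall tooth.

All points after the last site form the *buffer*, whose length is at least $T/2$. There, take the noise in $[-T^{-2},T^{-2}]$ so that no pair inside the buffer has zero contrast. Independent uniform variables achieve this almost surely.

The signal is $\kappa$ on the plateaus and zero elsewhere, and has $2n-1$ change-points. A *unit* is a maximal interval containing a plateau and no wall spike. The noise at the sites of each tooth sums to zero, so

$$\Big|\sum_{t\in I}\varepsilon_t\Big|\le5\quad\text{for every interval }I. \tag{4}$$

A region containing a plateau has a raised mean, which makes comb spikes slightly cheaper for it to absorb. The reservoir holds the level in the range where only that region can absorb them.

## 3. Theoretical behaviour

We begin with independent Gaussian errors.

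**THEOREM 3.1.** *Fix $\rho\in(0,1/8]$, $\gamma\in(0,1)$ and $\delta>0$. There is $c>0$ such that, for large $T$ and every $1\le N\le T^{1-\gamma}$, one can find*

- *a signal with $N$ jumps of size $\kappa$ and all segments of length at least $\Delta$, where $\kappa^2\Delta\ge c\log^2T$, and*
- *independent errors $\varepsilon_t\sim N(0,\sigma_t^2)$, with $0<\sigma_t\le1$ and with $\sigma_t=1$ for all but $NT^{\gamma/4}$ indices,*

*for which the following hold with probability tending to one.*

*(i) For every standard threshold, $\tilde f$ has no change-points.*

*(ii) For all thresholds, $\|\tilde f-f\|_T^2\ge cN\log^2(T)/T$.*

Part (i) also applies to the post-processed estimators. Part (ii) covers any data-driven choice of a constant threshold. The signal lies above the detection boundary by a factor of order $\log T$, and the noise satisfies the assumptions of Verzelen et al. (2023).

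Next we let $\rho$ vary with $T$. Define

$$\Phi=\frac N\rho\log\Big(1+\frac{\rho T}N\Big).$$

**THEOREM 3.2.** *There is an absolute constant $c>0$ such that the following hold for large $T$, all $1/T\le\rho\le1/8$ and all $1\le N<T$. Signals have at most $N$ change-points.*

*(i) For every signal, sub-Gaussian noise and standard threshold,*

$$\|\tilde f-f\|_T^2\le36(1+\delta)\,\Phi\log(T)/T$$

*with probability tending to one, uniformly. For $\lambda_1$ and $\lambda_2$, this also holds throughout $\mathcal A_{\delta,T}$.*

*(ii) There are a signal and a sub-Gaussian noise such that, almost surely and for all thresholds,*

$$\|\tilde f-f\|_T^2\ge c\,\Phi\log(2+\rho T/N)/T.$$

*(iii) There are a signal and a nonempty open set of noise vectors in $\mathcal A_{\delta,T}$ on which $\|\tilde f-f\|_T^2\ge c\,\Phi\log(T)/T$ for all thresholds.*

Part (i) is the argument of Fryzlewicz (2018), with a finer count of coefficients. If $N/\rho\le T^{1-\gamma}$, parts (i) and (ii) match, and give the order $N\log^2(T)/(\rho T)$. Parts (i) and (iii) determine the order of the best bound valid on $\mathcal A_{\delta,T}$ without that restriction.

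Our last result concerns a single jump of fixed size.

**THEOREM 3.3.** *(i) There are a signal with one jump of fixed size at $\eta$, where $\eta/T$ converges in $(0,1)$, and centred sub-Gaussian errors, bounded by 1 and with a fixed range of dependence, with the following property. For an absolute $c>0$ and large $T$, the one-merge-per-pass estimator almost surely satisfies $\|\tilde f-f\|_T^2\ge c$ for all thresholds.*

*(ii) Fix $\rho\le1/8$. There is a signal with one jump of size 1 at $\eta$, where $\min(\eta,T-\eta)/\log^2T\to\infty$, with the following property. For some $c>0$ and large $T$, on a nonempty open subset of $\mathcal A_{\delta,T}$, no standard threshold gives an estimated change-point within $c\log^2T$ of $\eta$.*

The signal in (ii) meets the assumptions of Theorem 3.3 of Fryzlewicz (2018). As a statement about $\mathcal A_{\delta,T}$, that theorem therefore has the best possible localisation rate.

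## 4. Discussion

Open sets have positive probability under iid Gaussian noise, but that probability may be very small. We have not determined the high-probability rate of TGUH in the exactly iid Gaussian model. Our results restrict how a better rate could be proved there. Control of interval sums is insufficient, even when combined with independence, Gaussianity and an upper bound on the variances. A proof would have to use the fact that the noise is not too *small*.

The examples are extremal. The reduced variances in Theorem 3.1 are extremely small, and the constants in the comb construction are large, so neither predicts behaviour at practical sample sizes. We leave open the range $\rho>1/8$, and Gaussian errors whose variances are bounded away from zero.

## APPENDIX A: PROOFS OF MAIN THEORETICAL RESULTS

Let $\mathcal E=\{\max_I|s_I(\varepsilon)|\le\sqrt{6L}\}$. For sub-Gaussian noise, a union bound gives $P(\mathcal E^c)\le2/T$.

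The *boundary* of a pair is the last point of its left interval. A *grid pair* has both lengths in $\{\lceil(1+1/L)^k\rceil:k\ge0\}$. There are $O(L^4)$ grid pairs with any given boundary. The first lemma is a standard discretisation of the kind used by Arias-Castro, Donoho and Huo (2005).

**LEMMA A.1.** *There is an absolute constant $C_0$ such that the following holds on $\mathcal E$ for large $T$. If $(I,J)$ has boundary $q$, and the integer $q'$ satisfies $|q'-q|\le\min(|I|,|J|)/L$, then some grid pair $(I',J')$ inside $I\cup J$ has boundary $q'$ and*

$$|d_{I,J}(\varepsilon)-d_{I',J'}(\varepsilon)|\le C_0.$$

*Consequently, for sub-Gaussian noise, with probability tending to one,*

$$\max_{I,J}|d_{I,J}(\varepsilon)|\le\sqrt{2L}+C_0+1. \tag{5}$$

**Proof.** Move the boundary to $q'$, then trim the outer ends to the next grid lengths. The symmetric difference of $I$ and $I'$ consists of at most two intervals, of total length $O(|I|/L)$. On $\mathcal E$, the two noise sums therefore differ by $O(|I|^{1/2})$. Hence $s_I-s_{I'}=O(1)$, and likewise for $J$. The coefficients of $s_I$ and $s_J$ in $d_{I,J}$ change by $O(1/L)$. This proves the first claim.

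There are $O(TL^4)$ grid pairs. Each has $|d(\varepsilon)|>\sqrt{2L}+1$ with probability at most $2T^{-1}e^{-\sqrt{2L}}$, which gives (5). ∎

The next lemma shows that the standard normal part of the Gaussian example produces a high level at bounded intervals.

**LEMMA A.2.** *In the construction of Section 2.2, with probability tending to one:*

*(a) at least $TQ^{-1.38}$ points $t\notin W$ have $X_t\ge1$ and contrast at least $v+2$ with every interval adjacent to $\{t\}$;*

*(b) any $g$ consecutive passes in $[\tau,1.03\tau]$ include one with level at least $v$.*

**Proof.** We work on $\mathcal E$. From $T(1-\rho)^{j-1}-1/\rho\le\alpha_j\le T(1-\rho)^{j-1}$, we obtain

$$\alpha_\tau\le2TQ^{-1.4},\qquad\alpha_j\ge TQ^{-1.45}\quad\text{for }j\le1.03\tau. \tag{6}$$

*Step 1: a first high level.* Put $\beta=(v+4)/\sqrt8$. Call $t$ a *peak* if, for both signs,

$$\varepsilon_t\ge3\beta,\qquad\varepsilon_{t\pm1}\le-\beta,\qquad\sum_{i=2}^l\varepsilon_{t\pm i}\le l\quad(2\le l\le6L).$$

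By (2), there are at least $cT/L$ disjoint intervals of length $2\lceil6L\rceil+1$ that avoid $W$. For the centre of such an interval, the last condition fails on a given side with probability at most $\sum_{k\ge1}e^{-(k+1)^2/(2k)}<0.6$.

The centres are therefore peaks independently, each with probability $\exp\{-11\beta^2/2+O(\log\beta)\}=Q^{-11/8+o(1)}$. With probability tending to one, at least $TQ^{-1.38}$ of them are peaks.

On $\mathcal E$, the last condition also holds for $l>6L$. The contrast of such a peak with an adjacent interval of length $l$ is thus at least

$$\Big(\frac l{l+1}\Big)^{1/2}\Big(3+\frac1l\Big)\beta-1-\kappa\ge\sqrt8\,\beta-2=v+2.$$

Here we used $(3l+1)^2-8l(l+1)=(l-1)^2$. This proves (a). By (6), some peak is merged before pass $\tau$, so $u_j\ge v+2$ for some $j<\tau$.

*Step 2: exceptional configurations.* Call a pair *loud* if $|d(\varepsilon)|\ge v$. Call a grid pair *marked* if $|d(\varepsilon)|\ge v-C_0$.

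Each grid pair is marked with probability at most $Q^{-1+o(1)}$, and disjoint pairs are independent. By Markov's inequality, with probability tending to one there are at most $TQ^{-0.995}$ marked pairs. Similarly, there are at most $TQ^{-1.465}$ couples of disjoint marked pairs with boundaries within $Q^{0.53}$ of each other.

On this event, Lemma A.1 shows that *every* partition into intervals contains:

- at most $LTQ^{-1.465}$ loud pairs with both lengths above $Q^{0.47}$;
- at most $TQ^{-1.465}$ couples of disjoint loud pairs with boundaries within $Q^{0.53}$ of each other.

For the first count, shift each boundary by at most $Q^{0.47}/L$. Each loud pair then yields at least $Q^{0.47}/L$ marked pairs, and all the resulting boundaries are distinct. For the second, keep the boundaries fixed. By (2) and (6), both counts and $|W|$ are $o(\alpha_j)$ for $j\le1.03\tau$.

*Step 3: high levels recur.* Suppose that $j\le1.03\tau$ and $u_j\ge v$. Consider the $\alpha_j-5$ strings $R_1,\dots,R_6$ of six consecutive regions. An accepted pair touches pairs in at most seven strings. Hence at least

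$$(1-7\rho-o(1))\alpha_j\ge\alpha_j/9$$

strings avoid $W$, contain no touched pair, and contain neither configuration from Step 2.

By (P), all five pairs in such a string have contrast at least $u_j$, and so are loud. One of $R_3,R_4$ therefore has length at most $Q^{0.47}$. Call it $H$, and suppose by symmetry that $H=R_3$.

The disjoint pairs $(R_1,R_2)$ and $(R_3,R_4)$ give $|R_2|+|H|>Q^{0.53}$. The disjoint pairs $(R_2,R_3)$ and $(R_4,R_5)$ give $|H|+|R_4|>Q^{0.53}$. Both neighbours of $H$ thus have length at least $Q^{0.53}/2$, and their lengths can only increase.

For any adjacent interval $J$ of at least this length, $\mathcal E$ and (2) give

$$\big||d_{H,J}(X)|-|s_H(X)|\big|\le\frac{|H|}{|J|}\sqrt{6L}+|H|^{1/2}\big(\sqrt{6L/|J|}+\kappa\big)\le Q^{-0.02}.$$

So $H$ survives pass $j$, and can later be merged only at a level of at least $u_j-2Q^{-0.02}$.

Each $H$ arises from at most two strings, so there are at least $\alpha_j/18$ such regions. Since $\alpha_{j+g}<\alpha_j/18$, one of the passes $j+1,\dots,j+g-1$ has level at least $u_j-2Q^{-0.02}$.

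Start from the pass found in Step 1 and iterate. In $O(L)$ iterations the level loses only $o(1)$, so it stays above $v$. This proves (b). ∎

**Proof of Theorem 3.1.** We use the construction of Section 2.2.

*The scan follows the weights.* For a pair of weight $\sigma$, the Gaussian variable $d_{I,J}(X)$ has standard deviation at least $\sigma/T$. Its modulus is below $T^{-5}\sigma$ with probability at most $T^{-4}$. There are at most $T^3$ pairs. Also $\max_t|\varepsilon_t|/\sigma_t<T^{1/2}$ with probability tending to one. We may therefore assume that every pair satisfies

$$|d_{I,J}(X)|\ge T^{-5}\sigma,\qquad|d_{I,J}(\varepsilon)|<T\sigma. \tag{7}$$

We also assume (5) and the conclusions of Lemma A.2.

The signal is constant on each block. By (7), a pair inside a block has contrast below $T^{-6}$ and precedes every pair of larger weight. Pairs not contained in $W$ have contrast at least $T^{-5}$.

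For $j\le\tau_M$, (2) and (6) give $k_j>|W|$. Hence every pair inside a block is scanned before the quota is reached. The blocks therefore perform free runs while they remain separate, and (J) applies. It also applies at the ends of a window, where the outer blocks are the lighter pieces.

*The blocks are absorbed one at a time.* We claim that, for $1\le i\le M$, the interval $D_{i-1}$ is a region after pass $\tau_i$, and that $B_{-1},B_i,\dots,B_M$ have run freely until then.

For $i=1$, this follows from (J), because the ramp $B_0$ finishes by pass $\tau$. Suppose that the claim holds for some $i<M$. Then $D_i$ consists of the two regions $D_{i-1}$ and $B_i$. During the next $g$ passes, the lighter timers $B_{-1},B_{i+1},\dots,B_M$ are still running. By (J), none of them merges across an endpoint, and neither does $D_i$. Moreover,

$$d_{D_{i-1},B_i}(f)^2=\kappa^2\Delta^2\Big(\frac1{x_{i-1}}-\frac1{x_i}\Big)=(1+o(1))b^2. \tag{8}$$

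By (7), the contrast of this pair is below $2b<v$. Lemma A.2(b) and (P) show that it is accepted within these $g$ passes. The claim follows.

Each core is thus a node of length $M\Delta$, and every merge inside it has contrast below $v$.

*Part (i).* Let $\bar f=n\kappa\Delta/T$, and note that $\bar f\le\kappa/M$. Each cell carries signal mass $\kappa\Delta$, so $|\sum_{t\in I}(f_t-\bar f)|\le2\kappa\Delta$ for every interval $I$.

If $|I|\ge M\Delta$, this gives $|s_I(f-\bar f)|\le2b$. If $|I|<M\Delta$ and $I$ avoids the cores, then $|s_I(f-\bar f)|=\bar f|I|^{1/2}\le b$.

In a merge not inside a core, each region either contains a core or avoids all cores. Such a merge has $|d(f)|\le3b$. By (5) and the choice of $b$, its contrast is at most

$$\sqrt{2L}+C_0+1+3b<\{2(1+\delta)L\}^{1/2}.$$

Since also $v<\sqrt{2L}$, the root is quiet for every standard threshold.

*Part (ii).* If $\lambda$ is standard, or is a constant at least $v$, then all cores are quiet. The estimate is constant on each core, so

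$$T\|\tilde f-f\|_T^2\ge n\kappa^2\Delta(1-1/M)\ge cNL^2.$$

If $\lambda<v$, each point in Lemma A.2(a) is a maximal quiet node. Then $T\|\tilde f-f\|_T^2\ge TQ^{-1.38}\ge NL^2$ for large $T$, by (2). ∎

We now turn to the comb construction.

**LEMMA A.3.** *Under (3), for every choice of spike positions and every way of breaking ties:*

*(a) each unit is a node, and all merges inside it have contrast below $1-\kappa/3$;*

*(b) at least $nM$ reservoir spikes are first merged with contrast above $1-\kappa/3$.*

**Proof.** All estimates below hold once $m_0$ is large enough.

*Stage 1: constant stretches form first.* Outside the buffer, call a maximal constant stretch of $X$ a *run*. A run is either a single site or has length in $[w/3,P]$.

There are $e\le3T/w$ junctions between runs, counting the one at the buffer. Until a junction is crossed, there are three kinds of pairs. Those inside runs have contrast zero. Those inside the buffer have contrast in $(0,1/T]$. Those across junctions have contrast above $1/T$.

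Let $z_j$ be the number of zero-contrast pairs, and put $y_j=\alpha_j-z_j$. Then $y_1\ge T/2$. If $u_j>1/T$, property (P) gives $\alpha_j-1-e\le3\alpha_j/8+3$. Hence no junction is crossed while $y_j>2e+8$.

A pass of level zero leaves $y_j$ unchanged. By (P), a pass of positive level accepts at least a third of the pairs in every run. For such a pass,

$$y_{j+1}\ge y_j-(k_j-z_j/3)\ge(1-\rho)y_j-1.$$

All runs are complete after at most $p=\lfloor\log_{3/2}P\rfloor+1$ passes of positive level.

We have $-\log(1-\rho)/\log(3/2)\le8\rho/3\le1/3$, as well as $\rho^{8\rho/3}\ge1/2$ and $P\le2m^{17/2}/\rho$. Therefore $(1-\rho)^p\ge m^{-17/6}/4$. Until the runs are complete,

$$y_j\ge Tm^{-17/6}/8-p>6Tm^{-3}+8\ge2e+8,$$

where we used $m^5\le T$. So every run becomes a region before any junction is crossed.

*Stage 2: the remaining contrasts.* From now on, call the region containing a plateau its *front*. Consider the invariant:

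**(I)** No wall spike has been merged, and every merged comb spike lies in the front of its unit.

Every neighbour of an unmerged site has length at least $w/3$, except possibly on the buffer side of the last site. By (4), a region of this length has noise mean $O(1/w)=O(\kappa/m)$. Under (I), each front has signal mean at least $\kappa/2$. With $\omega=\kappa/100$, we obtain the following bounds.

| Type | Pair | Contrast |
|---|---|---|
| 1 | wall spike and a neighbour | $>1$ |
| 2 | comb spike and a neighbour other than the front | $\ge1-\omega$ |
| 3 | reservoir spike and a neighbour | within $\omega$ of $1-\kappa/4$ |
| 4 | comb spike and the front | $\le1-\kappa/2+\omega$ |
| 5 | neither region is a single spike | $\le1/2$ |

To check type 5, note that each region either has length at least $w/3$, or contains no spike and at most one site. In both cases $|s(\varepsilon)|\le1/10$. The signal contributes only if one region is a front. The other then has length at most $2\ell$, so $|d(f)|\le\kappa\sqrt{2\ell}<0.15$.

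Call a pass *high* if its level exceeds $1-\kappa/3$. Other passes accept only types 4 and 5. They preserve (I) and merge no reservoir spike.

Let $r_j$ count the unmerged reservoir spikes, and consider a high pass with $r_j\ge20nM$. There are at most $2nM\le r_j/10$ other spikes. All pairs of types 4 and 5 are touched, so

$$\alpha_j-1\le2.2r_j+3k_j.$$

It follows that $\alpha_j\le4r_j$ and $k_j\le4\rho r_j+1$, whence $3k_j<2r_j$. One of the $2r_j$ pairs of type 3 is therefore untouched, which gives

$$u_j\le1-\kappa/4+\omega<1-\omega.$$

Thus (I) persists, and

$$r_{j+1}\ge(1-4\rho)r_j-1\ge e^{-6\rho}r_j-1.$$

By (3) and induction, through the first $6M$ high passes we have

$$r_j\ge e^{-36\rho M}r_0-6M\ge nMm/5-6M\ge20nM.$$

These passes do occur, because every reservoir spike is eventually merged.

*Stage 3: the units are completed.* Removing the plateau and the comb spikes from a unit leaves at most $M+2$ *gaps*. After Stage 1, each gap contains at most $4m$ pairs.

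In a high pass, every pair inside a gap is touched. The touching merge either lies inside the gap or joins one of its regions to the front. So the number of pairs inside each gap falls by at least a third. After $\lfloor\log_{3/2}(4m)\rfloor+1\le3M$ high passes none remains, and each unit has at most $2M+3$ regions.

An unfinished unit has a pair containing its front. This pair is of type 4 or 5, so each further high pass makes a merge in that unit. All units are therefore complete within $6M$ high passes. After Stage 1, their merges are all of types 4 and 5. This proves (a).

Finally, (I) persists while $r_j\ge20nM$. At least $r_0-20nM\ge nM$ reservoir spikes are therefore merged through pairs of type 3. This proves (b). ∎

Now multiply the comb signal and noise by $h$, where $0<h\le\sqrt{2L}$. The tree is unchanged. For the rescaled model and all thresholds,

$$T\|\tilde f-f\|_T^2\ge nMh^2/200. \tag{9}$$

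To see this, suppose first that $\lambda$ is standard or at least $h(1-\kappa/3)$. Then each unit is quiet. It contains at least $\Delta$ points at each of the two signal values, so it contributes at least $h^2\kappa^2\Delta/2=Mh^2/200$. For smaller constant $\lambda$, each spike in Lemma A.3(b) is a maximal quiet node, and contributes at least $h^2/2$.

These conclusions also hold in a neighbourhood of the noise vector. A sufficiently small perturbation preserves the finitely many strict inequalities among the contrasts and $h(1-\kappa/3)$. Its only effect on the tree is to break ties, which Lemma A.3 allows.

**LEMMA A.4.** *Choose the spike positions independently and uniformly, and use independent uniform buffer noise. If $h^2\le(\log m)/18$, the rescaled noise is centred and sub-Gaussian.*

**Proof.** The buffer variables are symmetric and bounded by 1. By independence, it suffices to treat one tooth. On its sites, the noise is $H(e_U-m^{-1}\mathbf 1)$, where $e_U$ is a uniformly chosen coordinate vector and $H\le3h$. Hence $H^2e^{H^2}\le e^{2H^2}\le m$.

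For $a\in\mathbb R^m$, put $a'=a-\bar a\mathbf1$ and $z=|a'|^2/2$. Use $e^y\le1+y+y^2e^{|y|}/2$ and $H|a_i'|\le H^2+z/2$. The moment generating function is

$$\frac1m\sum_ie^{Ha_i'}\le1+\frac{H^2e^{H^2}}m\,ze^{z/2}\le1+ze^{z/2}\le e^z\le e^{|a|^2/2}.\qquad∎$$

**Proof of Theorem 3.2.** (i) Suppose that $|d_{I,J}(\varepsilon)|\le\lambda$ for all pairs, and that $|s_{[1,T]}(\varepsilon)|\le\lambda_1$. By (5), this has probability tending to one for standard thresholds. For $\lambda_1$ and $\lambda_2$, it holds on $\mathcal A_{\delta,T}$ by the triangle inequality.

Expand $\tilde f-f$ in the orthonormal basis consisting of the normalised constant vector and the filters of the accepted pairs. A node on which $f$ is constant is quiet, and its coefficient has no error. Every other coefficient has error at most $2\lambda_1$.

Pass $j$ creates at most $\min(N,k_j)$ nodes on which $f$ is not constant. Since $k_j=\alpha_j-\alpha_{j+1}\ge\rho\alpha_j$,

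$$\sum_j\min(N,k_j)\le\int_0^T\min\Big(1,\frac N{\rho a}\Big)\,da\le\int_0^T\frac{2N}{N+\rho a}\,da=2\Phi.$$

As $\Phi\ge1$, we conclude that $T\|\tilde f-f\|_T^2\le\lambda_1^2(1+8\Phi)\le36(1+\delta)\Phi L$.

(ii) and (iii). Put $x=\rho T/N$ and choose

$$m=\max(m_0,\lfloor x^{1/42}\rfloor),\qquad T'=T/m^{41},$$

$$M=\lfloor\min(\rho^{-1}\log m,\,T')\rfloor,\qquad n=\min(\lceil N/2\rceil,\lfloor T'/M\rfloor).$$

For large $T$, condition (3) holds and $2n-1\le N$. Also

$$nM\ge\tfrac14\min(N\rho^{-1}\log m,\,T').$$

If $x\ge m_0^{42}$, then $T'\ge Nm/\rho$, so $nM\ge c\Phi$. Otherwise $m=m_0$ and $N/\rho>T/m_0^{42}$, so $nM\ge cT\ge c\Phi$. In both cases $\log m\asymp\log(2+x)$.

For (ii), take $h^2=(\log m)/18$, and apply Lemma A.4 and (9). For (iii), take $h=\sqrt L/5$. By (4), the noise lies in the interior of $\mathcal A_{\delta,T}$, and (9) holds in a neighbourhood of it. ∎

**Proof of Theorem 3.3.** (i) Take $\rho=1/T$, $n=1$, $m=m_0$, $M=\lfloor T/m_0^{41}\rfloor$ and $h=1/5$. Then (3) holds. The noise of Lemma A.4 is bounded by 1 and is $m_0^4$-dependent. The jump has fixed size $h\kappa$ and lies at $\eta=P+1$, and $P/T$ converges in $(0,1)$. Inequality (9) gives the claim.

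(ii) Take $n=1$, $m=\lfloor(L/2500)^{1/4}\rfloor$, $M=\lfloor m^4/\rho\rfloor$ and $h=10m^2$. Then $e^{36\rho M}\le T^{36/2500}$, so (3) holds for large $T$. The jump has size $h\kappa=1$ and lies at $\eta=P+1\asymp L^{17/8}$.

Since $h\le\sqrt L/5$, (4) places the noise in the interior of $\mathcal A_{\delta,T}$. Throughout a neighbourhood of this noise vector, the unit is quiet for every standard threshold. The unit contains at least $\Delta\asymp L^2$ points on each side of the jump, and $\tilde f$ is constant on it. ∎
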